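\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\oC}{\overline{C}}
\newcommand{\uC}{\underline{C}}

\title{Stability of a Non-Idling Quantum Switch in a W-Topology:\\ A Proof without Fluid Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum switch in a W-topology matches two types of requests with three types of qubits, and the qubits abandon as they decohere. Zubeldia, Jhunjhunwala and Maguluri identified a region of arrival rates inside which the switch is positive recurrent under Max-Weight, and strictly outside which it is transient under every non-idling policy. Their proof goes through a two-time-scale fluid limit.

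We give a short, self-contained proof in the same model, which has independent i.i.d.\ arrival streams, a common success probability, and geometric, possibly correlated (exchangeable) abandonments with equal rates at the two outer nodes. Positive recurrence follows from a compactness argument: if it failed, the switch would serve requests faster than they arrive. Transience follows from one monotone coupling. The arrivals need only have finite means.
\end{abstract}

\tableofcontents

\section{Introduction}

A quantum switch serves requests for entanglement between pairs of nodes. Each request needs a stored qubit from each of its two nodes, and stored qubits decohere. The switch is therefore a three-way matching system in which requests wait and qubits abandon. Its stability is harder to determine than that of a network of servers. A qubit that is not used now may be used later, so the service available in a time slot depends on earlier decisions.

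Zubeldia, Jhunjhunwala and Maguluri \cite{ZJM} solved this problem for the W-topology, where two types of requests, arriving at rates $\lambda_1$ and $\lambda_2$, compete for the qubits of a shared node. Their main theorem \cite[Theorem 2]{ZJM} describes the stability region through the throughputs of systems in which one or both request queues are infinitely backlogged. To prove it, they first treat a smaller Y-topology by a multi-step Lyapunov argument. They then construct a two-time-scale fluid limit with discontinuous drift, identify its derivatives, show that it is unique and drains in finite time, and transfer this conclusion to the Markov chain.

Our goal is a direct proof, based on the following observation. If the switch were not positive recurrent, its time averages would accumulate at a stationary regime with at least one infinite request queue. The hypotheses of the theorem say that every such regime serves requests at a total rate above $\lambda_1+\lambda_2$. But a switch that starts with finitely many requests cannot serve them faster than they arrive.

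\subsection{Our contribution}

We prove both parts of \cite[Theorem 2]{ZJM}, restated below as Theorem~\ref{thm:main}. We also prove the existence and uniqueness of the invariant laws that appear in its statement. No result of \cite{ZJM} is assumed.

\begin{enumerate}
\item \textbf{Positive recurrence:} We view the backlogged systems as the boundary at infinity of the Max-Weight chain. One compactness lemma (Lemma~\ref{lem:dichotomy}) then gives positive recurrence of the completely backlogged, the partially backlogged and the original system, in that order. It replaces both the multi-step Lyapunov argument and the fluid analysis.

\item \textbf{Transience:} We compare an arbitrary non-idling policy with a backlogged system, in coordinates that make the dynamics monotone (Lemma~\ref{lem:compare}). This supplies the comparison with a partially backlogged system, which \cite[Appendix G]{ZJM} asserts by analogy and does not construct.

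\item \textbf{Scope:} We use only first moments of the arrivals, where \cite{ZJM} assumes second moments, and we do not assume irreducibility. Policies that idle on purpose are outside the model, there and here. We do not recover the fluid trajectories of \cite[Theorems 3 and 4]{ZJM}, which carry information beyond stability.
\end{enumerate}

\subsection{Previous work}

Max-Weight scheduling is due to Tassiulas and Ephremides \cite{TE}. Vasantam and Towsley \cite{VT} proved it throughput optimal for a quantum switch whose qubits last one slot. The closest work to ours is \cite{ZJM}, which contains the only earlier proof of Theorem~\ref{thm:main} that we know of. Besides the model and the statement, we take two ideas from it: merging the two outer qubit queues under complete backlog, and proving instability by comparison with a backlogged system.

Later work treats general topologies with finite memories. Bhambay, Vasantam and Walton \cite{BVW} characterize the capacity region when service is a finite-state Markov decision process. They show that Max-Weight need not be optimal there, and they analyze an optimal policy through a two-time-scale fluid limit. Srikant \cite{Srikant} uses a Lyapunov drift argument for a policy that achieves a fraction of the capacity region. These results concern other policies and do not give Theorem~\ref{thm:main}.

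Our tools have a long history. Obtaining invariant laws as limits of occupation measures is the Krylov--Bogolyubov argument \cite[Chapter 12]{MT}. Keeping a process away from a boundary by examining the invariant laws on that boundary is the method of stochastic persistence \cite{SBA,Benaim}. The backlogged systems are induced chains in the sense of Malyshev and Menshikov \cite{FMM}; see \cite{Ozawa} for Markov-modulated skip-free walks. The use of monotone cumulative counts is in the spirit of Baccelli and Foss \cite{BF}, and Appendix~\ref{app:partial} uses the one-step comparison familiar from policy improvement \cite{Puterman}.

\subsection{Notation}

We write $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$ and $a^\pm=(\pm a)\vee0$. Vectors are in bold and are compared coordinatewise, and $|\bq|=q_1+q_2+q_3$. A \emph{law} is a probability measure, and $\nu(f)$ is the integral of $f$ under $\nu$. A set is \emph{absorbing} if the chain cannot leave it, while $\overline F$ denotes the topological closure of $F$.

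We use only textbook results: the theorems of Prokhorov and de Finetti, Wald's identity, L\'evy's zero-one law, and the basic theory of countable Markov chains. In particular, each positive recurrent class carries exactly one invariant law, and every invariant law is a mixture of these.

\section{Three-way matching in a W-topology}

In this section we recall the model and introduce our two tools, a compactification and a coupling.

\subsection{Model}

There are two request queues $N_1,N_2$ and three qubit queues $Q_1,Q_2,Q_3$. The qubits of types 1 and 3 form the \emph{outer} group, and those of type 2 form the \emph{central} group. An \emph{attempt} of type 1 consumes one qubit of each of the types 1 and 2, and an attempt of type 2 consumes one of each of the types 2 and 3. An attempt of type $i$ requires a waiting request of type $i$, and serves it with probability $p\in(0,1]$. Each slot $t=0,1,\dots$ has three phases.

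\begin{enumerate}
\item \textbf{Abandonments.} The $\ell$-th qubit of type $j$ leaves if its indicator $Z^{(j)}_\ell(t)$ equals one. The arrays of indicators are i.i.d.\ over $t$. The law of an array is invariant under finite permutations within each group, and may otherwise have any dependence. Outer indicators have mean $\gamma_1>0$ and central ones have mean $\gamma_2>0$.

\item \textbf{Arrivals.} $A_i(t)$ requests of type $i$ and $S_j(t)$ qubits of type $j$ arrive. Each of these five sequences is i.i.d., with finite mean $\lambda_i$ or $\mu_j$.

\item \textbf{Matching.} The policy gives priority to one type. Attempts of that type are made for as long as possible, and then attempts of the other type are made for as long as possible.
\end{enumerate}

The five arrival sequences, the arrays of indicators, and the outcomes of the attempts are mutually independent. A \emph{non-idling policy} is any rule, possibly randomized, that chooses the priority from the observed history. \emph{Max-Weight} gives priority to the type with the larger $N_i(t)+A_i(t)$, and breaks ties with a fair coin.

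We allow any initial queue lengths, including $N_i=\infty$, in which case queue $i$ is \emph{backlogged}. With $\infty\cdot0=0$, at all times $t\ge1$ we have
\begin{equation}\label{eq:nonidle}
N_1Q_1Q_2=N_2Q_2Q_3=0.
\end{equation}
At the start of a matching phase, let $\tilde Q_j$ be the number of qubits of type $j$. Let $U_i$ be the number of attempts it would take to serve all waiting requests of type $i$. The numbers $M_1,M_2$ of attempts actually made satisfy, under either priority,
\begin{align}
M_1+M_2&=\min\big\{\tilde Q_2,\ (\tilde Q_1\wedge U_1)+(\tilde Q_3\wedge U_2)\big\},\label{eq:total}\\
M_2&\ge\min\big\{(\tilde Q_2-\tilde Q_1)^+,\ \tilde Q_3,\ U_2\big\}.\label{eq:second}
\end{align}
Equality holds in \eqref{eq:second} if type 1 is backlogged and has priority.

We list the outcomes of each type in the order in which they are used, and let $G_i(m)$ be the number of successes among the first $m$. With $T_i(t)=\sum_{s<t}M_i(s)$,
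\begin{equation}\label{eq:N}
N_i(t)=N_i(0)+\sum_{s<t}A_i(s)-G_i\big(T_i(t)\big).
\end{equation}

A group is \emph{flushed} in a slot if all of its qubits abandon. Let $\gamma=\gamma_1\wedge\gamma_2$. By de Finetti's theorem and Jensen's inequality, any $m$ indicators of one group all equal one with probability at least $\gamma^m$. So in any slot, whichever group we choose is flushed with positive probability.

The assumptions do not imply irreducibility, so we fix the following terms. A chain is \emph{positive recurrent} if, from every initial state, it enters the set of positive recurrent states in finite expected time. A process is \emph{transient} if, from every initial state, it almost surely visits each state finitely often. For an irreducible chain these are the usual notions.

\subsection{Adding the states at infinity}

Add the coordinate $d=n_1-n_2$ to the state. Let $F_0$ be the set of finite states $(n_1,n_2,d,\bq)$, and let $\mathcal X$ be its closure in $[0,\infty]^2\times[-\infty,\infty]\times\Z_+^3$. The space $\mathcal X$ is countable, and the sets $\{|\bq|\le K\}$ are compact. It is the disjoint union of $F_0$ and
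\[
F_1=\{n_2<n_1=\infty\},\qquad F_2=\{n_1<n_2=\infty\},\qquad F_{1,2}=\{n_1=n_2=\infty\}.
\]
We have $d=+\infty$ on $F_1$ and $d=-\infty$ on $F_2$. On $F_{1,2}$, $d$ takes all values in $\Z\cup\{\pm\infty\}$, and we put $F_\pm=F_{1,2}\cap\{d=\pm\infty\}$.

Max-Weight extends to a Markov chain $X(\cdot)$ on $\mathcal X$, with kernel $P$. The sign of $d+A_1-A_2$ decides the priority, and $d$ is updated with the arrivals and services just as $n_1-n_2$ would be. All the sets above are absorbing. On $F_1$ the chain is the partially backlogged system with priority to type 1. On $F_+$ it is the completely backlogged system with that priority.

Let $r_i(x)=p\,\E_x[M_i(0)]$. By Wald's identity, this is the expected number of type $i$ requests served in one slot from state $x$. For an invariant law $\nu$, we call $\nu(r_i)$ the \emph{throughput} of type $i$.

\begin{lemma}[Flow balance]\label{lem:balance}
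Every invariant law $\nu$ on $\mathcal X$ satisfies $\nu(|\bq|)<\infty$ and
\[
\nu(r_1)=p\big(\mu_1-\gamma_1\nu(q_1)\big),\quad
\nu(r_2)=p\big(\mu_3-\gamma_1\nu(q_3)\big),\quad
\nu(r_1+r_2)=p\big(\mu_2-\gamma_2\nu(q_2)\big).
\]
If $n_i<\infty$ almost surely under $\nu$, then $\nu(r_i)=\lambda_i$.
\end{lemma}

\begin{lemma}[Escape to the boundary]\label{lem:dichotomy}
Let $F$ be one of $F_0$, $F_1$, $F_+$. If the chain on $F$ is not positive recurrent, then there is an invariant law $\nu$ on $\overline F\setminus F$ such that $\nu(r_i)\le\lambda_i$ for each $i$ with $n_i$ finite on $F$.
\end{lemma}

The law $\nu$ is a limit of time averages, and the inequality says that requests are not served faster than they arrive. Both lemmas are proved in Appendix~\ref{app:compact}.

\subsection{Comparing two systems}

We couple two systems, unprimed and primed, by giving them the same arrivals and the same lists of outcomes. At the start of each slot we pair their qubits. First we pair as many as possible within each type, and then we pair as many as possible of the remaining outer qubits across types.

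The primed system uses its indicators as usual. A paired unprimed qubit uses the indicator of its partner, and unpaired ones use distinct unused indicators of their group. By exchangeability, the unprimed system has the correct law. The primed system is not affected by the unprimed one.

With $T=T_1+T_2$, define
\[
\bu=\big(T,\ T+Q_2,\ T+Q_1+Q_3\big),\qquad
\bv=\big(T_2,\ T_2+Q_2-Q_1,\ T_2+Q_3\big).
\]
These vectors are chosen so that an attempt can change only their first coordinates.

\begin{lemma}[Monotonicity]\label{lem:compare}
For two coupled systems, the following hold.
\begin{itemize}
\item[(a)] If $N_1'=N_2'=\infty$, then every slot preserves the relation $\bu\le\bu'$.
\item[(b)] Suppose that $N_2(0)=N_2'(0)$, and that type 1 is backlogged and has priority in the primed system. Then a slot that starts with $Q_1Q_2=Q_1'Q_2'=0$ preserves the relation $\bv\ge\bv'$. It also preserves the pair of relations $\bv\ge\bv'$, $\bu\le\bu'$. If $N_2=N_2'=\infty$, this remains true when the counter $T_2$ is started from an arbitrary value.
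\end{itemize}
\end{lemma}

\begin{lemma}[Coalescence]\label{lem:merge}
Suppose that in two coupled systems type 1 is backlogged and has priority, that $Q_1(0)=Q_1'(0)=0$, and that $N_2(0)=N_2'(0)\le\infty$. With positive probability, the systems make the same attempts in every slot and have the same queue lengths from time $2$ on.
\end{lemma}

The first lemma is checked one phase at a time, and the second follows by flushing the two groups in a suitable order. The proofs are in Appendix~\ref{app:coupling}.

\section{The stability region}

We now apply Lemma~\ref{lem:dichotomy} with two, one and no backlogged queues.

\subsection{Infinitely backlogged case}

\begin{proposition}\label{prop:full}
The chain on $F_+$ is positive recurrent and has a unique invariant law $\pi_+$. By symmetry, the same holds on $F_-$, with law $\pi_-$. All invariant laws on $F_{1,2}$ have the same total throughput, denoted by $C_{1,2}$.
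\end{proposition}

The proof is in Appendix~\ref{app:full}. We set
\[
\oC_1=\pi_+(r_1),\qquad \uC_2=\pi_+(r_2),\qquad \uC_1=\pi_-(r_1),\qquad \oC_2=\pi_-(r_2),
\]
so that $\oC_1+\uC_2=\uC_1+\oC_2=C_{1,2}$.

\subsection{Partially infinitely backlogged case}

\begin{proposition}\label{prop:partial}
For the chain on $F_1$, the following hold.
\begin{itemize}
\item[(a)] If $\lambda_2<\uC_2$, it is positive recurrent and has a unique invariant law $\pi_1$.
\item[(b)] If $\lambda_2\ge\uC_2$, any invariant law has total throughput $C_{1,2}$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:partial}. We define $C_1(\lambda_2)=\pi_1(r_1)$ if $\lambda_2<\uC_2$, and $C_1(\lambda_2)=\oC_1$ otherwise. The symmetric statement on $F_2$ defines $C_2(\lambda_1)$. By Lemma~\ref{lem:balance}, all these constants agree with those of \cite{ZJM}.

\begin{remark}
The convention for $\lambda_2\ge\uC_2$ adds no constraint. In that range, $\lambda_1+\lambda_2<C_{1,2}$ implies $\lambda_1<\oC_1$, and $\lambda_1>\oC_1$ implies $\lambda_1+\lambda_2>C_{1,2}$. The region below is thus the one drawn in \cite[Figure 4]{ZJM}.
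\end{remark}

\subsection{Stability of the non-infinitely backlogged case}

\begin{theorem}[{\cite[Theorem 2]{ZJM}}]\label{thm:main}
Suppose that both request queues are finite.
\begin{itemize}
\item[(i)] If $\lambda_1+\lambda_2<C_{1,2}$, $\lambda_1<C_1(\lambda_2)$ and $\lambda_2<C_2(\lambda_1)$, then Max-Weight makes $(\bN(\cdot),\bQ(\cdot))$ positive recurrent.
\item[(ii)] If one of these three inequalities is strictly reversed, then every non-idling policy makes $(\bN(\cdot),\bQ(\cdot))$ transient.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of part (i)]
Suppose not. Lemma~\ref{lem:dichotomy} with $F=F_0$ gives an invariant law $\nu$ on $F_1\cup F_2\cup F_{1,2}$ with
\[
\nu(r_1+r_2)\le\lambda_1+\lambda_2.
\]
These three sets are disjoint and absorbing, so $\nu$ is a mixture of invariant laws, each carried by one of them. By Propositions~\ref{prop:full} and~\ref{prop:partial} and Lemma~\ref{lem:balance}, each of these laws has total throughput
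\[
C_{1,2},\qquad C_1(\lambda_2)+\lambda_2,\qquad\text{or}\qquad\lambda_1+C_2(\lambda_1).
\]
All three numbers exceed $\lambda_1+\lambda_2$, which is a contradiction.
\end{proof}

For part (ii) we use one more lemma, proved in Appendix~\ref{app:reach}. It says only that certain states can be reached. It is not needed when the policy makes the process an irreducible Markov chain on the states satisfying \eqref{eq:nonidle}.

\begin{lemma}[Reachability]\label{lem:reach}
Suppose that $\lambda_2<\uC_2$ and $\lambda_1>C_1(\lambda_2)$. There is a finite set $\mathcal Y$ of pairs $(n_2,\bq)$ with $q_1q_2=0$ that has the following property. For every finite initial state and every $n\ge1$, the probability of reaching $\{N_1\ge n,\ (N_2,\bQ)\in\mathcal Y\}$ is bounded away from zero, uniformly over non-idling policies.
\end{lemma}

\begin{proof}[Proof of part (ii)]
We proceed in three steps.

\smallskip\noindent\textbf{1. Total overload.}
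Suppose that $\lambda_1+\lambda_2>C_{1,2}$. Let the primed system be the chain on $F_+$ with the same initial qubits. Lemma~\ref{lem:compare}(a) gives $T\le T'$ at all times. Proposition~\ref{prop:full} and the ergodic theorem give $pT'(t)/t\to C_{1,2}$ almost surely. Since $G_i(m)=pm+o(m)$, Equation~\eqref{eq:N} yields
\[
\liminf_{t\to\infty}\frac{N_1(t)+N_2(t)}{t}\ge\lambda_1+\lambda_2-C_{1,2}>0\qquad\text{a.s.}
\]

\smallskip\noindent\textbf{2. Overload of one type, starting from a long queue.}
By symmetry and the remark above, the remaining case is $\lambda_2<\uC_2$ and $\lambda_1>C_1(\lambda_2)$. Start from $(n_1,y)$, where $y=(n_2,\bq)$ and $q_1q_2=0$. Let the primed system be the chain on $F_1$ started from $y$, and put
\[
\xi(t)=\sum_{s<t}A_1(s)-G_1\big(T_1'(t)\big).
\]
This process depends neither on $n_1$ nor on the policy. By Proposition~\ref{prop:partial}(a) and the ergodic theorem, $\xi(t)/t\to\lambda_1-C_1(\lambda_2)>0$ almost surely. So there is an integer $n(y)\ge1$ such that the event $\{\inf_t\xi(t)>-n(y)\}$ has probability at least $1/2$.

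Let $n_1\ge n(y)$. We show by induction that, on this event, $N_1(t)\ge n_1+\xi(t)>0$ for all $t$. If this holds up to time $t$, then $Q_1Q_2=Q_1'Q_2'=0$ up to time $t$, by \eqref{eq:nonidle}. Lemma~\ref{lem:compare}(b) then gives $T\le T'$ and $T_2\ge T_2'$ at time $t+1$. Hence $T_1(t+1)\le T_1'(t+1)$, and \eqref{eq:N} completes the induction. Thus, under every policy,
\begin{equation}\label{eq:escape}
\Prob_{(n_1,y)}\big(N_1(t)\to\infty\big)\ge\tfrac12\qquad\text{for all }n_1\ge n(y).
\end{equation}
For an irreducible chain, this already proves transience.

\smallskip\noindent\textbf{3. Arbitrary initial states.}
Fix a state $x$, and apply Lemma~\ref{lem:reach} with $n=\max_{y\in\mathcal Y}n(y)$. The continuation of a policy after a given history is again a policy. So by \eqref{eq:escape} there is $\delta>0$ such that, at every visit to $x$, the conditional probability of $\{N_1(t)\to\infty\}$ given the past is at least $\delta$. By L\'evy's zero-one law, $N_1(t)\to\infty$ almost surely on the event that $x$ is visited infinitely often. That event therefore has probability zero.
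\end{proof}

\section{Conclusions and future work}

Under Max-Weight, the W-topology has three kinds of stationary regimes with an infinite request queue. The three inequalities of Theorem~\ref{thm:main}(i) say that each of them serves requests at a total rate above the total arrival rate. Compactness turns this directly into positive recurrence, and a monotone coupling gives the converse for non-idling policies.

The compactness argument gives no bounds on queue lengths, and it would be useful to have a quantitative version. Another direction is to allow different abandonment probabilities at the two outer nodes. Their equality is used both in Proposition~\ref{prop:full} and in the pairing of qubits across types.

\begin{thebibliography}{99}

\bibitem{BF} F.~Baccelli and S.~Foss. On the saturation rule for the stability of queues. \emph{J. Appl. Probab.} 32 (1995), 494--507.

\bibitem{Benaim} M.~Bena\"im. Stochastic persistence. arXiv:1806.08450, 2018.

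\bibitem{BVW} S.~Bhambay, T.~Vasantam and N.~Walton. Markov decision processing networks. arXiv:2509.24541, 2025.

\bibitem{FMM} G.~Fayolle, V.~A.~Malyshev and M.~V.~Menshikov. \emph{Topics in the Constructive Theory of Countable Markov Chains}. Cambridge University Press, 1995.

\bibitem{MT} S.~Meyn and R.~L.~Tweedie. \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press, 2009.

\bibitem{Ozawa} T.~Ozawa. Stability of multidimensional skip-free Markov modulated reflecting random walks: Revisit to Malyshev and Menshikov's results and application to queueing networks. arXiv:1208.3043, 2012.

\bibitem{Puterman} M.~L.~Puterman. \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem{SBA} S.~J.~Schreiber, M.~Bena\"im and K.~A.~S.~Atchad\'e. Persistence in fluctuating environments. \emph{J. Math. Biol.} 62 (2011), 655--683.

\bibitem{Srikant} R.~Srikant. LP-based algorithms for scheduling in a quantum switch. arXiv:2603.27812, 2026.

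\bibitem{TE} L.~Tassiulas and A.~Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. \emph{IEEE Trans. Automat. Control} 37 (1992), 1936--1948.

\bibitem{VT} T.~Vasantam and D.~Towsley. A throughput optimal scheduling policy for a quantum switch. \emph{Proc. SPIE} 12015 (2022), 1201505.

\bibitem{ZJM} M.~Zubeldia, P.~R.~Jhunjhunwala and S.~T.~Maguluri. Matching queues with abandonments in quantum switches: Stability and throughput analysis. \emph{Operations Research}, doi:10.1287/opre.2023.0032; arXiv:2209.12324. Our numbering and comments refer to the preprint version that allows correlated abandonments.

\end{thebibliography}

\appendix

\section{Proofs of Lemmas \ref{lem:balance} and \ref{lem:dichotomy}}\label{app:compact}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
If $W,W'\in\Z_+$ have the same law, then $\E(W'-W)^+=\E(W'-W)^-$. Indeed, this holds for the bounded variables $W\wedge k$ and $W'\wedge k$, and both sides increase to their limits as $k\to\infty$.

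Apply this to a finite queue at times $0$ and $1$, starting from $\nu$. Its increment is at most its number of arrivals, so the increment is integrable and has mean zero. For $Q_1$ this reads $\mu_1=\gamma_1\nu(q_1)+\nu(r_1)/p$. The other queues give the other identities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dichotomy}]
Fix $\bq$ and the random inputs of one slot. The attempts then depend on $(n_1,n_2,d)$ only through $n_1\wedge\tilde Q_2$, $n_2\wedge\tilde Q_2$ and the sign of $d+A_1-A_2$. These are locally constant on $\mathcal X$, so the next state is a continuous function of the current one. By dominated convergence, $r_1$ and $r_2$ are continuous, and so is $Pf$ for every bounded continuous $f$.

Let $\tau$ be the hitting time of the set of positive recurrent states, and suppose that $\E_x\tau=\infty$ for some $x\in F$. Put $m_k=\E_x[\tau\wedge k]$, so that $m_k\to\infty$, and define laws on $F$ by
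\[
\nu_k(f)=\frac1{m_k}\,\E_x\sum_{t<\tau\wedge k}f(X(t)).
\]
If $f$ is bounded, or is a sum of finite queue lengths, summing its expected increments gives
\begin{equation}\label{eq:dynkin}
\nu_k(Pf-f)=\frac{\E_xf(X(\tau\wedge k))-f(x)}{m_k}.
\end{equation}
We use this identity three times.
\begin{itemize}
\item For $f=|\bq|$ we have $Pf-f\le\mu_1+\mu_2+\mu_3-\gamma|\bq|$. So $\nu_k(|\bq|)$ is bounded, and $(\nu_k)$ is tight. Pass to a subsequence that converges weakly to a law $\nu$ on $\overline F$.
\item For bounded continuous $f$, letting $k\to\infty$ gives $\nu(Pf)=\nu(f)$. So $\nu$ is invariant.
\item If $n_i$ is finite on $F$, take $f=n_i$, for which $Pf-f=\lambda_i-r_i$. Then $\nu_k(r_i)\le\lambda_i+f(x)/m_k$. Since $r_i$ is continuous and nonnegative, $\nu(r_i)\le\lambda_i$.
\end{itemize}

It remains to show that $\nu(\{z\})=0$ for each $z\in F$. If $z$ is not positive recurrent, this holds because $\nu$ is invariant. If $z$ is positive recurrent, then $\nu_k(\{z\})=0$ by the definition of $\tau$. This passes to the limit because every point of $F$ is isolated in $\overline F$.
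\end{proof}

\section{Proofs of Lemmas \ref{lem:compare} and \ref{lem:merge}}\label{app:coupling}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Write $\Delta$ for an unprimed quantity minus the primed one.

\emph{Abandonments.} Paired qubits leave together. The type $j$ qubits that are not paired within their type all lie in one system, and so do the unpaired outer qubits. Hence each of $\Delta Q_1$, $\Delta Q_2$, $\Delta Q_3$ and $\Delta(Q_1+Q_3)$ moves toward zero without crossing it. In case (b) the same holds for $\Delta(Q_2-Q_1)$, because
\[
\Delta Q_1\,\Delta Q_2=-Q_1Q_2'-Q_1'Q_2\le0.
\]
So every coordinate of $\Delta\bu$ moves toward the first coordinate, which stays fixed, without crossing it. In case (b) the same holds for $\Delta\bv$. This preserves the inequalities.

\emph{Arrivals.} These change neither $\Delta\bu$ nor $\Delta\bv$.

\emph{Matching.} Only $u_1$ and $v_1$ change. With $R=T_2+U_2$, Equations~\eqref{eq:total} and~\eqref{eq:second} give
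\begin{align*}
u_1^{\rm new}&\le\min\{u_2,\ u_3,\ u_3-v_3+R\},&&\text{with equality if }N_1=\infty,\\
v_1^{\rm new}&\ge\min\{v_1\vee v_2,\ v_3,\ R\},&&\text{with equality if }N_1=\infty\text{ and type 1 has priority}.
\end{align*}
In case (a) we have $R'=\infty$, and the first line gives the claim.

In case (b) we have $R=R'$. Indeed, either both are infinite, or in slot $t$ both equal
\[
\min\Big\{m\ge0:\ G_2(m)\ge N_2(0)+\sum_{s\le t}A_2(s)\Big\}.
\]
Both lines are equalities for the primed system. The right side of the second is nondecreasing in $\bv$. The right side of the first is nondecreasing in $\bu$ and nonincreasing in $\bv$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Condition on the arrivals of slot $0$. If $S_2\ge S_1+S_3$, ask that the outer group be flushed in both systems in slot $0$. Otherwise, ask this of the central group. In either case both systems make
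\[
M_1=S_1\wedge S_2,\qquad M_2=\min\{(S_2-S_1)^+,\ S_3,\ U_2\}
\]
attempts. At time $1$ they therefore agree on $N_2$ and on each queue of the flushed group. Now ask that the other group be flushed in both systems in slot $1$. From that point on the systems are identical. The two flushes occur with positive probability.
\end{proof}

\section{Proof of Proposition \ref{prop:full}}\label{app:full}

The set $F_+$ equals its closure, so Lemma~\ref{lem:dichotomy} shows that the chain on $F_+$ is positive recurrent. On $F_{1,2}$, one of the two groups is empty at time $1$, by \eqref{eq:nonidle}. Flushing the other group in slot $1$ removes all qubits. Hence any two states of $F_+$ lead to a common state, and the invariant law is unique.

By exchangeability and \eqref{eq:total} with $U_1=U_2=\infty$, the pair $(Q_1+Q_3,Q_2)$ is itself a Markov chain on $F_{1,2}$, whose kernel does not depend on the priorities. The same flush shows that it has at most one invariant law. So all invariant laws on $F_{1,2}$ give $q_2$ the same mean, and by Lemma~\ref{lem:balance} they have the same total throughput. \qed

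\section{Proof of Proposition \ref{prop:partial}}\label{app:partial}

Let $\kappa(\bq)=q_2\wedge q_3$ be the number of qubit pairs waiting for a type 2 request, and put $\hat\bq=\bq-\kappa(\bq)(0,1,1)$. Let $\nu$ be an invariant law on $F_1$, and start the chain from $\nu$. Had the second queue been backlogged too, slot $0$ would have had $M_2(0)+\kappa(\bQ(1))$ attempts of type 2, and would have ended at $\hat\bQ(1)$.

\smallskip\noindent\textbf{Case 1: $\nu(\kappa)=0$.}
The law of $\bq$ under $\nu$ is then invariant for the chain on $F_+$, so it is the same as under $\pi_+$. By Lemma~\ref{lem:balance}, $\lambda_2=\uC_2$ and $\nu(r_1+r_2)=C_{1,2}$.

\smallskip\noindent\textbf{Case 2: $\nu(\kappa)>0$.}
We show that $\lambda_2<\uC_2$. Let $J_t(\bq)$ be the expected number of type 2 attempts in the first $t$ slots of the chain on $F_+$ started from $\bq$.

Fix $\bq$ with $q_1q_2=0$, and couple two copies of that chain. The primed copy starts from $\bq$, and the unprimed copy starts from $\hat\bq$ with $T_2(0)=\kappa(\bq)$. Initially $\bv-\bv'=(\kappa(\bq),0,0)$, so $T_2\ge T_2'$ at all times by Lemma~\ref{lem:compare}(b). If $\kappa(\bq)>0$, then $q_1=0$, and by Lemma~\ref{lem:merge} the difference $T_2-T_2'$ stays equal to $\kappa(\bq)$ forever with positive probability. Hence there is a function $\epsilon\ge0$, positive wherever $\kappa$ is, such that
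\[
\kappa(\bq)+J_t(\hat\bq)\ge J_t(\bq)+\epsilon(\bq)\qquad\text{for all }t.
\]
Conditioning on the first slot, and using the invariance of $\nu$ and Lemma~\ref{lem:balance}, we get
\[
\nu(J_{t+1})=\E_\nu\big[M_2(0)+\kappa(\bQ(1))+J_t(\hat\bQ(1))\big]\ge\lambda_2/p+\nu(J_t)+\nu(\epsilon).
\]

For an upper bound, start the unprimed copy instead from any $\bw$ with $w_1w_2=0$, and with $T_2(0)=|\bq|+|\bw|$. Again $\bv\ge\bv'$, so $J_t(\bq)\le J_t(\bw)+|\bq|+|\bw|$. Averaging $\bq$ over $\nu$ and $\bw$ over $\pi_+$, we obtain
\[
t\big(\lambda_2/p+\nu(\epsilon)\big)\le\nu(J_t)\le t\,\uC_2/p+\nu(|\bq|)+\pi_+(|\bq|).
\]
The last two terms are finite and $\nu(\epsilon)>0$. Letting $t\to\infty$ gives $\lambda_2<\uC_2$.

\smallskip\noindent\textbf{Conclusion.}
If $\lambda_2\ge\uC_2$, only Case 1 can occur, which proves (b).

Now let $\lambda_2<\uC_2$. We have $\overline{F_1}\setminus F_1=F_+$, whose only invariant law has $\pi_+(r_2)=\uC_2>\lambda_2$. By Lemma~\ref{lem:dichotomy}, the chain on $F_1$ is positive recurrent. The invariant law of any positive recurrent class falls under Case 2, so the class contains a state with $\kappa>0$. By \eqref{eq:nonidle}, such a state has $n_2=q_1=0$. By Lemma~\ref{lem:merge}, any two such states lead to a common state. So there is only one class, which proves (a). \qed

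\section{Proof of Lemma \ref{lem:reach}}\label{app:reach}

Choose possible values $a_1\ge\lambda_1$, $a_2\le\lambda_2$ and $s_3\ge\mu_3$ of $A_1$, $A_2$ and $S_3$. Note that $a_1\ge1$. Let $s_1$ and $\rho$ be the smallest possible values of $S_1$ and $S_2$. Let $s_2$ be a possible value of $S_2$ that is at least $s_1+s_3$ if there is one, and the largest possible value otherwise. Put $b=(s_2-s_1)^+\wedge s_3$. Then either $b=s_3\ge\mu_3$, or $(S_2-S_1)^+\le b$ almost surely.

When type 1 is backlogged and has priority,
\begin{equation}\label{eq:surplus}
M_2(0)+Q_2(1)-Q_2(0)=(\tilde Q_2-\tilde Q_1)^+-Q_2(0)\le\big(S_2(0)-S_1(0)\big)^+.
\end{equation}
Taking means under $\pi_+$ gives $\uC_2\le\E(S_2-S_1)^+$, and Lemma~\ref{lem:balance} gives $\uC_2\le\mu_3$. Hence $a_2\le\lambda_2<\uC_2\le b$.

Call a slot \emph{high} if the outer group is flushed, the arrivals are $(a_1,a_2,s_1,s_2,s_3)$, all type 2 attempts succeed, and, when $p<1$, all type 1 attempts fail. Define a \emph{low} slot in the same way, with $\rho$ in place of $s_2$. Under any policy, a high slot has at most $s_1$ attempts of type 1. By \eqref{eq:second}, it takes $N_2$ to at most $(N_2+a_2-b)^+$.

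It suffices to find sequences of such slots after which $N_2=0$ and $N_1$ is arbitrarily large. Indeed, append one slot with the high arrivals in which the central group is flushed. This lowers $N_1$ by at most $s_2$, and leaves $N_2\le a_2$ and $\bq\le(2s_1,s_2,2s_3)$. These bounds, together with $q_1q_2=0$, define $\mathcal Y$. Along a fixed sequence the numbers of qubits and attempts are bounded, so its probability is bounded below uniformly over policies.

\smallskip\noindent\textbf{Case 1: $p<1$ or $s_1<a_1$.}
Every high slot increases $N_1$, and $b>a_2$. A long run of high slots therefore works.

\smallskip\noindent\textbf{Case 2: $p=1$ and $a_1\le s_1$.}
On $F_1$ we have $M_1\ge s_1\wedge\rho$. Thus $s_1\wedge\rho\le C_1(\lambda_2)<a_1\le s_1$, and so $\rho<s_1$. We claim that some $\theta\in[0,1]$ satisfies
\begin{equation}\label{eq:theta}
\rho+\theta(s_1-\rho)\le C_1(\lambda_2)\qquad\text{and}\qquad\lambda_2\le\theta b.
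\end{equation}
Given this, $\theta<1$, and a slightly larger rational $\theta'<1$ satisfies $\rho+\theta'(s_1-\rho)<a_1$ and $a_2<\theta'b$. For $k$ with $\theta'k$ an integer, run $(1-\theta')k$ low slots and then $\theta'k$ high slots. Afterwards,
\[
N_1\ge k\big(a_1-\rho-\theta'(s_1-\rho)\big)-Q_2(0),\qquad
N_2\le\big(N_2(0)-k(\theta'b-a_2)\big)^+,
\]
which suffices as $k\to\infty$.

To prove \eqref{eq:theta}, run the chain on $F_1$ from $\pi_1$. Attach a separate sequence of indicators to each outer qubit, and keep one spare outer sequence. Within each outer type, use the newest batch of arrivals first, in a fixed order inside the batch. By exchangeability, this does not change the law of the queue lengths.

The throughputs $C_1(\lambda_2)$ and $\lambda_2$ equal the expected numbers of type 1 and type 3 qubits from batch $0$ that are ever used. This follows from stationarity: the number used before time $t$ differs by at most $|\bQ(0)|+|\bQ(t)|$ from the number that arrive before time $t$ and are ever used.

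For $\ell\le s_1$, tag the $\ell$-th type 1 qubit of batch $0$. Let $\tau_\ell$ be the first slot in which a central qubit remains after all type 1 qubits ahead of the tagged one have gone. The tagged qubit is used exactly when $\tau_\ell<\infty$ and its indicators vanish in slots $1,\dots,\tau_\ell$. Before $\tau_\ell$, the qubits ahead of it take every central qubit. So $\tau_\ell$ is determined without reference to the tagged indicators, or to the arrivals and indicators of type 3. By exchangeability, the tagged qubit is used with probability
\[
\theta_\ell=\Prob\big(\tau_\ell<\infty\text{ and the spare indicators vanish in slots }1,\dots,\tau_\ell\big).
\]
Put $\theta=\theta_{s_1}$. Since $\tau_\ell$ is nondecreasing in $\ell$ and equals zero for $\ell\le\rho$, we have $\theta_\ell\ge\theta$ for all $\ell$, and $\theta_\ell=1$ for $\ell\le\rho$. Summing over $\ell$ gives the first inequality in \eqref{eq:theta}.

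A type 3 qubit of batch $0$ can be used only if it survives until $\tau_{s_1}$. By the same exchangeability argument, $\lambda_2\le\theta\mu_3$, which gives the second inequality when $b=s_3$. Otherwise, the left side of \eqref{eq:surplus} is at most $b$, and it is at most zero unless $\tau_{s_1}=0$. Its mean is $\lambda_2$, so $\lambda_2\le b\,\Prob(\tau_{s_1}=0)\le\theta b$. \qed

\end{document}
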